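# The Optimal Convergence Rate of Stochastic Search under Every Multiplicative Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the $d$-dimensional sphere function can be minimized when each evaluation is multiplied by an independent copy of $1+\mathcal N$. Up to universal constant factors, the best log-linear rate per evaluation is $J_d/d$, where $J_d$ is the mutual information between a standard Gaussian variable $G$ and $e^{G/\sqrt d}(1+\mathcal N)$. This holds in every dimension, with no assumption on the moments, sign, support or density of the noise. No algorithm is faster. A single algorithm attains the rate without knowing the noise law, on every function whose global minimum is a nondegenerate quadratic zero. In particular, noise that makes the $(1+1)$-ES diverge never prevents log-linear convergence. The optimal rate has order $d^{-2}$ for Gaussian noise and $d^{-3/2}$ for uniform noise, and superlinear convergence is possible exactly when $J_1$ is infinite.

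## 1 Introduction

In the multiplicative noise model, an algorithm that asks for the value of $f:\mathbb R^d\to[0,\infty)$ at a point $x$ receives

$$\mathcal F(x)=f(x)(1+\mathcal N),\tag{1}$$

where $\mathcal N$ is drawn afresh at each evaluation. The model is a standard test for Evolution Strategies (ES). When $\min f=0$, the noise shrinks with the objective, so one may hope to keep the log-linear convergence of the noiseless case.

Jebalia and Auger [6] showed that this hope can fail. On the sphere function, the scale-invariant $(1+1)$-ES converges if the lower bound of the support of $\mathcal N$ is above $-1$, and diverges if it is below $-1$. They attributed the failure to the noise model itself, and they worked in finite dimension, in contrast with the asymptotic analysis of Arnold and Beyer [1]. Their paper thus raises a question about all algorithms: which property of the noise limits the speed of search in a given dimension, and what is the limit?

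Later work has mostly concerned particular algorithms. The log-linear behavior of the scale-invariant $(1+1)$-ES is analyzed in [7]. A fixed number of reevaluations preserves log-linear convergence when the noise vanishes faster than in (1) [2], and adaptive reevaluation for (1) is studied in [12]. An online Newton method obtains polylogarithmic regret under subgaussian multiplicative noise [14]. Limits for all algorithms are known for additive noise [11], and mutual information governs some search problems with noisy membership queries [9]. The closest impossibility result is due to Ding, Peres, Ranade and Zhai [3]. In a one-dimensional control problem with multiplicative observation noise, they rule out superlinear progress for a class of smooth noise densities. None of these works gives the optimal rate for (1).

We answer the question, up to universal constants, for every noise law and every dimension. The optimal rate is $J_d/d$, where

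$$J_d=I\big(G;\;e^{G/\sqrt d}(1+\mathcal N)\big)\in[0,\infty],\tag{2}$$

$G$ is a standard Gaussian variable independent of $\mathcal N$, and $I$ is the mutual information in nats. Section 2 explains where this quantity comes from. Section 3 states the theorem, sketches the proof and evaluates the rate for the noise laws considered in [6]. Section 4 discusses the consequences and the limits of the result. Complete proofs are in the Appendix.

## 2 Motivations

**Elementary remarks on the noise model.** Put $W=1+\mathcal N$ and $s=1/\sqrt d$. Our only assumption on the noise is $P(W\ne0)>0$, without which every evaluation is zero.

We describe a nonzero number by its sign and the logarithm of its absolute value. Observations then live in a space made of two lines and one isolated point, which represents zero. We give this space the measure $dz$ equal to Lebesgue measure on each line plus a unit mass at the isolated point. Multiplication by $e^a$ becomes the translation $z\mapsto z+a$, which fixes the isolated point.

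Let $Z$ be $W$ in these coordinates, so that an evaluation at $x$ is $Z+\ln f(x)$. Let $P_a$ be the law of $Z+a$, and $\bar P$ the law of $Z+sG$. With $\mathrm{KL}$ denoting relative entropy,

$$J_d=E\,\mathrm{KL}(P_{sG}\|\bar P).$$

The two lines play the same role. A negative fitness value misleads elitist selection, but it says as much about $f(x)$ as a positive one. Note also that $\bar P$ has a density, so $J_d=\infty$ unless $Z$ has one.

**A heuristic count.** Suppose that the optimum $\theta$ of $\|x-\theta\|^2$ is known up to a distance $r$, with the uncertainty spread evenly over all directions. At a point $x$ at distance of order $r$ from the current estimate, $\ln\|x-\theta\|^2$ is uncertain by about $s$. One evaluation should therefore bring about $J_d$ nats. Dividing $r$ by $e$ costs $d$ nats, which suggests the rate $J_d/d$.

This count proves neither bound. An evaluation can bring much more than $J_d$, for instance when the uncertainty lies along one direction or when $x$ falls unusually close to $\theta$. It can also bring much less, when the remaining candidates form a few small clusters. Moreover, an irregular noise may reveal fine digits of $f(x)$ and hide the leading ones, so that an observation becomes useful only many iterations later.

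Variance and total variation cannot replace $J_d$. A noise that is zero with probability $10^{-6}$ and Gaussian otherwise is nearly Gaussian in both senses. Yet it has $J_d=\infty$, and we shall see that it allows superlinear convergence.

## 3 Optimal convergence rate

**Mathematical model.** An *algorithm* chooses each search point $\mathrm X_t$ as a measurable function of the previous evaluations and of independent internal randomness. After $n$ evaluations it recommends a point $\hat{\mathrm X}_n$, chosen in the same way. The *optimal rate* $\rho^*(d,\mathcal N)$ is the supremum of the numbers $\rho$ for which some algorithm satisfies

$$\limsup_{n\to\infty}\frac1n\ln\|\hat{\mathrm X}_n-\theta\|\le-\rho\quad\text{almost surely}\tag{3}$$

on $f(x)=\|x-\theta\|^2$, for every $\theta\in\mathbb R^d$. In this definition the algorithm may depend on the noise law.

We call a measurable $f\ge0$ *admissible* if there are a point $\theta$ and a positive definite matrix $A$ such that:

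- $f(\theta)=0$ and $f(x)=(1+o(1))(x-\theta)^{T}A(x-\theta)$ as $x\to\theta$;
- $\inf_{\|x-\theta\|\ge\delta}f(x)>0$ for every $\delta>0$.

Examples are positive definite quadratics, the Rosenbrock function and the Rastrigin function.

The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $B(x,r)$ for the closed ball and $\ln_+=\max(\ln,0)$.

**Theorem 1.** *For every $d\ge1$ and every noise law with $P(\mathcal N\neq-1)>0$,*

$$c\,\frac{J_d}{d}\;\le\;\rho^*(d,\mathcal N)\;\le\;C\,\frac{J_d}{d}.$$

*The rate $cJ_d/d$ is attained, for all noise laws and all admissible functions, by one algorithm that depends only on $d$.*

*Proof.* The lower bound and the last sentence are Proposition 2. For the upper bound, suppose that an algorithm satisfies (3) for every $\theta$. Draw $\theta$ as in Proposition 1, divide the inequality there by $n$, and apply Fatou's lemma. This gives $\rho\le CJ_d/d$. □

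Both propositions use a decomposition of $J_d$. Suppose that $Z$ has a density $p$. Let $\tilde P$ be the law with density

$$\tilde p(z)=\int p(z-t)\lambda(t)\,dt,\qquad\lambda(t)=\frac{e^{-|t|/s}}{2s}.$$

This smoothing is convenient because

$$\tilde p(z+a)\le e^{|a|/s}\,\tilde p(z).\tag{4}$$

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance, and define

$$h(a)=H^2(P_a,P_0),\qquad \omega=\sup_{|a|\le s}h(a),\qquad \kappa=\ln\frac p{\tilde p},\qquad\tau=E\,(\kappa(Z)-3)_+ .$$

Thus $\omega$ measures how visible a shift of size $s$ is, and $\tau$ measures the spikes of $p$ that are narrower than $s$.

**Lemma 1.** *If $Z$ has a density, then:*

1. $J_d\asymp\omega+\tau$;
2. $\mathrm{KL}(P_a\|\tilde P)\le C(1+|a|/s)^3J_d$ *for every* $a\in\mathbb R$;
3. $P(\kappa(Z)>1)\le C\omega$.

**Proposition 1 (No algorithm is faster).** *Let $\theta$ be Gaussian with mean $0$ and covariance $I_d/d$, and let $f(x)=\|x-\theta\|^2$. For every algorithm and every $n\geq1$,*

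$$E\,\ln_+\frac1{\|\hat{\mathrm X}_n-\theta\|}\le C\Big(1+\frac{nJ_d}{d}\Big).$$

*Sketch of the proof (details in the Appendix).* An observer follows the run while holding a Gaussian perturbation of $\theta$, which the algorithm never sees. The perturbation is refined as the search points approach $\theta$. It lets the observer predict $\ln f(\mathrm X_t)$ within about $s$, so each evaluation gives the observer only $O(J_d)$ nats. On the other hand, each new scale reached by the algorithm reveals order $d$ nats about the next perturbation. Comparing the two amounts gives the bound. Side information that tracks the scale of the error is also used in [3], where it is given to the controller. □

**Proposition 2 (One algorithm attains the rate).** *For each $d$ there is an algorithm such that, for every noise law with $P(\mathcal N\ne-1)>0$ and every admissible $f$, inequality (3) holds with $\rho=cJ_d/d$. If $J_d=\infty$, the limit in (3) is $-\infty$.*

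*Sketch of the proof (details in the Appendix).* The basic routine keeps a posterior distribution for $\theta$, as in Horstein's feedback scheme [5]. It finds a nearly smallest ball $B(m,r)$ with posterior mass at least $1/2$, and evaluates a Gaussian mutation of $m$ with step-size $r/\sqrt d$. The key point (Lemma 3) is that every posterior makes progress of order $J_d$ in expectation: either its entropy drops, or its mass concentrates in much smaller balls. Failures of the routine are repaired by backtracking, as in [4]. The unknown noise law and the matrix $A$ are handled by trying countably many candidates, in the spirit of universal search [10]. □

**Corollary 1.**

1. *We always have $J_1>0$ and $cJ_1/d^2\le\rho^*\le CJ_1/d$. Thus log-linear convergence is always possible, and superlinear convergence is possible if and only if $J_1=\infty$. The latter holds whenever the law of $W$ has an atom or a singular part outside $0$.*
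2. *If $\mathcal N$ is centered Gaussian with standard deviation $\sigma_\epsilon$, then, uniformly in $d$ and $\sigma_\epsilon>0$,*
$$\rho^*\asymp\frac1d\ln\Big(1+\frac{1+\sigma_\epsilon^{-2}}{d}\Big).$$
3. *If $\mathcal N$ is uniform on $[-\gamma,\gamma]$, then, uniformly in $d$ and $\gamma>0$,*
$$\rho^*\asymp\frac1d\ln\Big(1+\frac{1+\gamma^{-1}}{\sqrt d}\Big).$$
4. *If $W>0$ and $\ln W$ has a Gamma law with shape $\alpha\in(0,2)$ and unit scale, then $\rho^*$ has order $d^{-1-\alpha/2}$, with constants depending on $\alpha$.*

## 4 Discussion and conclusion

The position of the noise support with respect to $-1$ decides the fate of the $(1+1)$-ES, but it does not decide the difficulty of the problem. The noises $U_{[-0.5,0.5]}$ and $U_{[-1.5,1.5]}$ lead to convergence and to divergence respectively in [6]. Both have optimal rate of order $d^{-3/2}$. The three-valued noise of the introductory example of [6], on which the ES diverges, even allows superlinear convergence. The divergence therefore comes from preferring low observed values, and not from a lack of information.

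The support does matter in another way: a sharp edge helps. For fixed $\gamma$ and $\sigma_\epsilon$ and large $d$, uniform noise allows a rate larger by a factor of order $\sqrt d$ than Gaussian noise, however large $\gamma$ and however small $\sigma_\epsilon$ are. Every exponent between $1$ and $2$ occurs for a suitable edge.

The bounds are uniform in the noise law, so they also cover noise that depends on the dimension. With the scaling $\sigma_\epsilon\asymp1/d$ of [1], the optimal rate has order $(\ln d)/d$ for $d\ge2$. A rate of order $1/d$ remains possible up to $\sigma_\epsilon\asymp1/\sqrt d$, and no further.

The result has limits. The constants $c$ and $C$ are not matched. Proposition 1 holds at every finite time, whereas Proposition 2 is asymptotic in $n$, with no uniform bound on the initial phase. Our algorithm uses fitness values and is not computationally efficient. The assumption $\min f=0$ is needed, so the translated sphere is not covered. Finally, Proposition 1 applies to every ES that is not told the distance to the optimum, but we leave open for which noise laws a rank-based ES can attain $J_d/d$.

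## Appendix

We write $g_v$ for the density of the Gaussian law on $\mathbb R^d$ with mean $0$ and covariance $vI_d$, and $\mathbf G$ for a vector with density $g_1$.

### Proof of Lemma 1

Put $D(x,y)=x\ln(x/y)-x+y$. The relative entropy of two densities $p,q$ is $\int D(p,q)$. We use the elementary bounds

$$(\sqrt x-\sqrt y)^2\le D(x,y)\le(\sqrt x-\sqrt y)^2\Big(2+\ln_+\frac xy\Big),\qquad D(x,y)\ge x\Big(\ln\frac xy-1\Big)_+.\tag{5}$$

The upper bound is a standard comparison (see [13]). It follows from Taylor's formula at $t=1$ for $t\mapsto D(t^2,1)$, whose second derivative is $4+4\ln t$.

The function $\sqrt h$ is even and subadditive, so $h(a)\le(1+|a|/s)^2\omega$. By convexity, $H^2(P_0,\tilde P)\le\int h\lambda\le5\omega$. This proves point 3, since $(\sqrt p-\sqrt{\tilde p})^2\ge cp$ where $\kappa>1$. It also gives $H^2(P_a,\tilde P)\le C(1+|a|/s)^2\omega$.

By (4),

$$\ln_+\frac{p(z-a)}{\tilde p(z)}\le3+\frac{|a|}s+(\kappa(z-a)-3)_+ .$$

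Insert this in (5), and use $(\sqrt x-\sqrt y)^2\le x$ for $x\ge y$. We obtain

$$\mathrm{KL}(P_a\|\tilde P)\le(5+|a|/s)\,H^2(P_a,\tilde P)+\tau\le C(1+|a|/s)^3\omega+\tau.\tag{6}$$

The law $\bar P$ minimizes $Q\mapsto E\,\mathrm{KL}(P_{sG}\|Q)$, so (6) gives $J_d\le C(\omega+\tau)$.

Conversely, for $|a|\le s$ and any $t$,

$$h(a)=H^2(P_{a+t},P_t)\le2H^2(P_{a+t},\bar P)+2H^2(P_t,\bar P).$$

Average over $t\in[0,s]$. The density of $sG$ is at least $c/s$ on $[-2s,2s]$, and $H^2\le\mathrm{KL}$. Hence $\omega\le CJ_d$.

Since $P(|G|\le1)>1/2$, some $a\in[-s,s]$ satisfies $\mathrm{KL}(P_a\|\bar P)\le2J_d$. Equivalently, $\int D(p,q)\le2J_d$, where $q$ is the density of $Z+sG-a$. The density of $sG-a$ is at most $e^2\lambda$, so $q\le e^2\tilde p$ and $\kappa-3\le\ln(p/q)-1$. The last bound in (5) gives $\tau\le2J_d$. This proves point 1, and point 2 follows from (6). □

### Proof of Proposition 1

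We may assume $J_d<\infty$, so that $Z$ has a density $p$. We condition on the internal randomness of the algorithm and write $\mathrm X_{n+1}=\hat{\mathrm X}_n$. Put $r_t=\|\mathrm X_t-\theta\|$ and $a_t=\ln r_t^2$, and let $Y_t=Z_t+a_t$ be the $t$-th evaluation. By induction, $(\theta,Y_1,\dots,Y_{t-1})$ has a density, and so $r_t>0$ almost surely.

*Levels.* Let $\beta=2e^4$ and $\eta=C_1J_d$, where $C_1$ is a universal constant fixed below. The *depth* of $\mathrm X_t$ is the integer $k$ with $\beta^{-k-1}<r_t\le\beta^{-k}$. Let $V_1,\dots,V_n$ be independent and uniform on $[0,1]$, and let $V_{n+1}=0$. Starting from $\ell_0=0$, define

$$k_t=(\text{depth of }\mathrm X_t-\ell_{t-1})_+,\qquad j_t=k_t\,1_{\{V_t\le\eta e^{dk_t}\}},\qquad\ell_t=\ell_{t-1}+j_t .$$

We call $t$ a *jump* if $j_t>0$, and we write $\ell=\ell_{n+1}$. The randomization makes jumps cheap to describe when $J_d$ is small.

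Let $\sigma_k=s\beta^{-k}$ and $U_k=\theta+\mathbf B(\sigma_k^2)$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^d$ independent of everything else. The algorithm sees none of these auxiliary variables.

*Two laws for the same record.* The *record* consists of $\theta$, the $Y_t$, the $j_t$, $U_0$, and the points $U_{\ell_t}$ at the jumps. Given the $V_t$, on the set where the $j_t$ obey the rule above, its density is

$$g_{1/d}(\theta)\;\prod_{t\le n}p(Y_t-a_t)\;\cdot\; g_{\sigma_\ell^2}(U_\ell-\theta)\prod_{\text{jumps}}g_{\sigma_{\ell_{t-1}}^2-\sigma_{\ell_t}^2}(U_{\ell_{t-1}}-U_{\ell_t}).$$

We compare it with a second law, which generates $\theta$ last. First draw $U_0$ from $g_{2/d}$. Then, for $t=1,\dots,n+1$, compute $\mathrm X_t$ from the previous evaluations and proceed as follows.

- Draw $j_t$ with probabilities $q_t(j)=e^{-2dj}1_{\{V_t\le\eta e^{dj}\}}$ for $j\ge1$. The remaining mass $q_t(0)$ is at least $1/2$.
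- If $j_t>0$, draw $U_{\ell_t}$ from $g_{2\sigma_{\ell_t}^2}(\cdot-\mathrm X_t)$.
- If $t\le n$, put $b_t=\beta^{-\ell_t}$ and draw $Y_t$ from $\tilde p(\cdot-\hat a_t)$, where
$$\hat a_t=\ln\max\big(\|\mathrm X_t-U_{\ell_t}\|^2-b_t^2,\;b_t^2/\beta^2\big).$$

Finally draw $\theta$ from $g_{\sigma_\ell^2}(\cdot-U_\ell)$.

Under the true law, the logarithm of the ratio of the first density to the second has nonnegative expectation. The factors $g_{\sigma_\ell^2}$ cancel, and four kinds of terms remain.

*(i) The initial term* $\ln\big(g_{1/d}(\theta)/g_{2/d}(U_0)\big)$ has expectation $\frac d2\ln2$.

*(ii) The terms $-\ln q_t(j_t)$.* At a jump, this term equals $2dj_t$. Otherwise it is at most $2\sum_{j\ge1}q_t(j)$. The expectation of this bound is at most $2\eta$ for $t\le n$, and at most $1$ for $t=n+1$.

*(iii) The Gaussian terms at a jump.* Write $\sigma=\sigma_{\ell_t}$. At a jump we have $r_t^2\le d\sigma^2$. Averaging over $\mathbf B$, which is independent of the run and of the levels, gives

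$$-\frac d2\ln\frac{\beta^{2j_t}-1}{2}-\frac d2+\frac{r_t^2+d\sigma^2}{4\sigma^2}\;\le\;-dj_t\ln\frac\beta2\;=\;-4dj_t .$$

*(iv) The terms $\ln\big(p(Y_t-a_t)/\tilde p(Y_t-\hat a_t)\big)$.* Condition on $\theta$, the $V$'s and $Z_1,\dots,Z_{t-1}$. This fixes $\mathrm X_t$ and $\ell_t$, and then $U_{\ell_t}=\theta+b_ts\mathbf G$ with $\mathbf G$ independent of $Z_t$. Put $\Delta=\hat a_t-a_t$. By Lemma 1, the conditional expectation of the term is at most $CJ_d\,E(1+|\Delta|/s)^3$. There are two cases.

Suppose first that $t$ is a jump or that $k_t=0$. Then $\nu:=b_t/(\beta r_t)<1$. For a fixed unit vector $v$,

$$\Delta=\ln\max(1+\zeta,\nu^2),\qquad\zeta=2\frac{b_t}{r_t}\,s\langle v,\mathbf G\rangle+\frac{b_t^2}{r_t^2}\big(s^2\|\mathbf G\|^2-1\big),$$

and $(E|\zeta|^3)^{1/3}\le C\nu s$. If $\zeta\ge-1/2$, then $|\Delta|\le2|\zeta|$. If $\zeta<-1/2$, then $|\Delta|\le2\ln(1/\nu)\le4|\zeta|/\nu$. Hence $E|\Delta|^3\le Cs^3$, and the term contributes at most $CJ_d$.

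Suppose now that $k_t\ge1$ and $t$ is not a jump. Then $b_t\beta^{-k_t-1}<r_t\le b_t/\beta$, so

$$0\le\Delta\le2(k_t+1)\ln\beta+2\ln(1+s\|\mathbf G\|).$$

The term contributes at most $CJ_d(k_t/s)^3\le C_1J_de^{dk_t}=\eta e^{dk_t}$, which fixes $C_1$. This case can occur only if $\eta e^{dk_t}<1$. In that event, $\eta e^{dk_t}$ is the conditional probability of a jump at $t$ before $V_t$ is drawn. So this case contributes at most $P(j_t>0)$ in expectation.

*Conclusion.* Apart from the multiples of the $j_t$, whose total is at most $-2d\ell$, all terms are integrable. Hence $E\ell<\infty$ and

$$2d\,E\ell\le\frac d2\ln2+1+CnJ_d+\sum_tP(j_t>0).$$

The last sum is at most $E\ell\le d\,E\ell$. Therefore $E\ell\le C(1+nJ_d/d)$. Since $V_{n+1}=0$, the depth of $\hat{\mathrm X}_n$ is at most $\ell$, and so $\ln_+(1/\|\hat{\mathrm X}_n-\theta\|)\le(\ell+1)\ln\beta$. □

### Proof of Proposition 2

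The proof uses the routine of Lemma 2, stated and proved below. We write $J_d(Z')$ for the quantity (2) associated with a noise $Z'$.

*Step 1: measuring a point.* To *measure* $x$ with $n$ evaluations is to compute a median $v(x)$ of $\ln|\mathcal F(x)|$ over the nonzero outcomes. We set $v(x)=-\infty$ if all outcomes are zero. Choose $K$ such that $|\ln|W||\le K$ with probability at least $3/4$ given $W\ne0$. Call the measurement *accurate* if

$$\ln f(x)-K\le v(x)\le\ln f(x)+K.$$

By Hoeffding's inequality, it is accurate except with probability $e^{-\chi n}$, where $\chi>0$ depends only on the noise law. The algorithm uses neither $K$ nor $\chi$.

*Step 2: configurations.* A *configuration* consists of:

- positive rationals $\varepsilon$ and $J_*$, and an integer $L\ge L_0(d,\varepsilon,J_*)$;
- a finitely supported noise $Z'$, with rational coordinates and weights, such that $J_d(Z'+\varepsilon G)\ge J_*$;
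- an invertible rational matrix $M$.

There are countably many configurations. Each has a routine given by Lemma 2, with budget $N$. To *call* the routine at $(m,R)$, answer each of its queries $x$ by $R^{-2}\mathcal F(m+RMx)\,e^{\varepsilon G}$ with a fresh $G$, and map its output $x$ to $m+RMx$. Put $\|y\|_M=\|M^{-1}y\|$. The output of a call is always within $\|\cdot\|_M$-distance $R$ of $m$.

Now fix the true noise, an admissible $f$, and a rational $J_*\in(0,J_d)$. We choose a suitable configuration in the following order.

- Mutual information is weakly lower semicontinuous, so some rational $\varepsilon>0$ satisfies $J_d(Z+\varepsilon G)>J_*$.
- Take $L\ge\max(L_0,2K+6)$ so large that $e^{-\chi N}\le1/100$ and $L/N\ge cJ_*/d$.
- Take $\delta>0$ with $N\delta(1+1/\varepsilon)\le1/20$.
- Take $Z'$ weakly close to $Z$, so that $J_d(Z'+\varepsilon G)\ge J_*$ and the laws of $Z'+\varepsilon G$ and $Z+\varepsilon G$ are within $\delta$ in total variation. This uses lower semicontinuity again, and Scheffé's lemma.
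- Take $M$ close to $A^{-1/2}$, so that $\ln f(x)$ is within $\delta$ of $\ln\|x-\theta\|_M^2$ near $\theta$.

Shifting $\varepsilon G$ by $a$ changes its law by at most $|a|/\varepsilon$ in total variation. The queries of the routine are bounded. So there is $R_*>0$ such that, if $\|m-\theta\|_M\le R\le R_*$, a call can be coupled with an ideal run of Lemma 2, except with probability $1/20$. Its output $m'$ then satisfies

$$P\big(\|m'-\theta\|_M\le2e^{-L}R\big)\ge1/4.\tag{7}$$

By admissibility we may decrease $R_*$ so that, for all $R\le R_*$, we have $f\le2R^2$ on $\{\|x-\theta\|_M\le R\}$ and $f\ge R^2/2$ outside this set.

*Step 3: backtracking.* The *chain* of a configuration starts from a point $m_0$ with a finite measured value $v(m_0)$. It sets $R_i=\exp(v(m_0)/2+L-iL/2)$ and keeps a stack of points $m_0,\dots,m_i$.

In one round, it measures the top point $m_i$ with $N$ evaluations. If $i>0$ and the result exceeds $2\ln R_i-L/2$, it removes $m_i$. Otherwise it calls the routine at $(m_i,R_i)$ and pushes the output as $m_{i+1}$. Given a budget of $k$ evaluations, the chain runs $n_k=\lfloor k/(2N)\rfloor$ rounds and returns the top point.

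Consider the configuration chosen in Step 2. Suppose that $v(m_0)$ is accurate and that $f(m_0)$ is small enough to ensure $R_0\le R_*$. Call the entry $m_i$ *valid* if $\|m_i-\theta\|_M\le R_i$, and *good* if $\|m_i-\theta\|_M\le2e^{-L/2}R_i$. Then:

- the entry $m_0$ is good;
- an accurate measurement keeps a good top entry and removes an invalid one, because $L\ge2K+6$;
- by (7), a call from a valid entry produces a good entry with probability at least $1/4$.

Let the score be the number of good entries minus $1/8$ of the number of other entries. It changes by at most $1$ per round. A call from a valid entry increases it by at least $\frac14-\frac34\cdot\frac18=\frac5{32}$ in expectation. The expected increase in a round is therefore at least

- $0.99\cdot\frac5{32}-0.01$ if the top entry is good;
- $\frac18$ if it is valid but not good;
- $0.98\cdot\frac18$ if it is invalid.

All three numbers exceed $1/10$. By Azuma's inequality, except with probability $e^{-cn_k}$, the final stack contains a good entry of index $i\ge n_k/20$. The top point is within $\sum_{i'\ge i}R_{i'}\le2R_i$ of that entry. So the returned point $m'$ satisfies $\|m'-\theta\|_M\le3R_0e^{-Ln_k/40}$, and for large $k$

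$$\ln f(m')\le v(m_0)-\frac{Lk}{40N}+O(1),\tag{8}$$

where the last term does not depend on $k$ or $m_0$. Put $\rho_*=L/(100N)$, which is at least $cJ_*/d$.

*Step 4: the algorithm.* List all pairs formed by a configuration and a positive rational $\rho$, so that each pair occurs infinitely often. Item $i$ of the list becomes available at epoch $i^2$. The algorithm keeps a point $m$, initially $0$, and always recommends it. In epoch $k=3,4,\dots$ it does the following, making its own measurements with $\lceil\sqrt k\rceil$ evaluations.

1. Draw $x$ from $g_1$, and measure $x$ and $m$. If $v(x)<v(m)-\ln\ln k$, replace $m$ by $x$.
2. If $v(m)>-\infty$ and some available item has not been discarded, select such an item with the largest $\rho$. Run its chain from $m$ with budget $k$, and measure the returned point $m'$. If $v(m')<v(m)-\max(2\rho k,\ln\ln k)$, replace $m$ by $m'$. Otherwise discard the item.

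By the first Borel–Cantelli lemma, almost surely these measurements are all accurate from some epoch on. If $m=\theta$ at a later time, then $m$ never changes again and we are done. So assume that this does not happen.

In late epochs, each replacement decreases $\ln f(m)$ by at least $1$. Moreover, the point $x$ of epoch $k$ satisfies $f(x)<(\ln k)^{-2}$ with probability at least a constant times $(\ln k)^{-d}$. By the second Borel–Cantelli lemma this occurs infinitely often, which forces infinitely many replacements. Hence $f(m)\to0$ and $m\to\theta$.

Consider the pair formed by the configuration of Step 2 and $\rho_*$. We have $2\rho_*<L/(40N)$, and the failure probabilities in (8) are summable in $k$. So, almost surely, copies of this pair are discarded in only finitely many epochs. Some copy is therefore never discarded, and from its release on, the selected item has $\rho\ge\rho_*$.

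At most $\sqrt k$ items are discarded up to epoch $k$. Every other late epoch $i$ decreases $\ln f(m)$ by at least $2\rho_*i-2K$. Thus $\ln f(m)\le-(\rho_*-o(1))k^2$ after epoch $k$. By then, at most $(1+o(1))k^2/2$ evaluations have been made. Since $\ln f(m)=2\ln\|m-\theta\|+O(1)$, inequality (3) holds with $\rho=\rho_*\ge cJ_*/d$. The algorithm does not depend on $J_*$, so we may let $J_*$ increase to $J_d$ along a sequence. □

**Lemma 2 (Contraction routine).** *There is a universal constant $C_0$ with the following property. Let $\varepsilon,J_*>0$, let $L\ge L_0(d,\varepsilon,J_*)$ be a sufficiently large integer, and put $N=\lceil C_0dL/J_*\rceil$. For every noise $Z'$ with $J_d(Z'+\varepsilon G)\ge J_*$, there is a randomized routine such that:*

1. *it makes at most $N$ evaluations, all in $B(0,2e^{2L})$, and returns a point of $B(0,1)$;*
2. *on $\|x-\theta\|^2$ with $\|\theta\|\le1$ and noise $Z'+\varepsilon G$, its output is within $2e^{-L}$ of $\theta$ with probability at least $3/10$.*

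*Proof.* Let $p$ be the density of $Z'+\varepsilon G$, and let $\varphi$ be that of $\varepsilon G$. The symmetry of $\lambda$ and Jensen's inequality give

$$(\varphi*\lambda)(t)\ge\varphi(t)\int e^{-u^2/(2\varepsilon^2)}\lambda(u)\,du\ge\varphi(t)\,e^{-s^2/\varepsilon^2}.$$

Hence $\kappa\le\varepsilon^{-2}\le10L$ for large $L$, whatever $Z'$ is.

*An optimum on a grid.* Let $\Theta$ be the grid $\lceil e^{2L}\rceil^{-1}\mathbb Z^d$ restricted to the cube $[-10d,10d)^d$. For large $L$, we have $\ln|\Theta|\le3dL$ and the cube lies in $B(0,e^L)$. For a probability $\mu$ on $\Theta$, put

$$Q_k(\mu)=\max_x\mu\big(B(x,e^{-k})\big).$$

The maximum is attained at a center in the closed cube, which we select by a fixed rule.

Suppose first that the optimum is uniform on $\Theta$, and let $\mu$ be its current posterior law. If $Q_L(\mu)\ge1/2$, stop and return the corresponding center. Otherwise let $k\in[-L,L)$ be the largest integer with $Q_k(\mu)\ge1/2$, with center $m$. Evaluate $\mathrm X=m+e^{-k}s\mathbf G$ and update $\mu$.

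Consider the potential

$$\Phi(\mu)=\sum_{i=-L}^{2L}\big(Q_i(\mu)-\tfrac12\big)_++\sum_{y\in\Theta}\mu(y)\ln\mu(y),$$

which takes values in $[-3dL,2L]$. The posterior is a martingale and each term of the first sum is convex in $\mu$. So no such term decreases in expectation. The terms $i=k+1,\dots,k+L$ are zero before the evaluation, and they exceed $1/4$ afterwards if $Q_i>3/4$. The expected increase of the second sum is the information $\mathcal I$ of Lemma 3. By that lemma, each evaluation increases $\Phi$ by at least $cJ_*$ in expectation.

The expected number of evaluations is therefore at most $CdL/J_*$. For a suitable $C_0$, the procedure stops within $N$ evaluations with probability at least $9/10$. When it stops, the returned center is within $e^{-L}$ of the optimum with conditional probability at least $1/2$. The success probability is thus at least $9/20$.

We abort, returning $0$, if the budget is exceeded, if an observation has zero likelihood, or if a query would leave $B(0,e^{2L})$. The last event has probability at most $2Ne^{-2L}$.

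*An optimum uniform in the cube.* Round its coordinates down to obtain a point $\theta^\circ$, which is uniform on $\Theta$ and within $\sqrt d\,e^{-2L}$ of the optimum. Each query has step-size at least $se^{-L}$. Its first coordinate shows that it falls within $e^{-3L/2}$ of $\theta^\circ$ with probability at most $\sqrt d\,e^{-L/2}$. Otherwise, rounding changes the logarithm of the objective by at most $C\sqrt d\,e^{-L/2}$. So the runs with the true and the rounded optimum can be coupled, except with probability $CN\sqrt d\,(1+1/\varepsilon)e^{-L/2}$. For large $L$, this loss and the loss from aborting total at most $1/10$, and $\sqrt d\,e^{-2L}\le e^{-L}$.

*A fixed optimum $\theta\in B(0,1)$.* Draw $\xi$ uniformly in the cube and run the procedure on $x\mapsto\|x-\xi-\theta\|^2$. Its optimum $\theta+\xi$ is within $1/20$ of uniform in total variation. Subtract $\xi$ from the output and project onto $B(0,1)$. The success probability is at least $9/20-1/10-1/20=3/10$. □

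**Lemma 3 (Progress from every posterior).** *Suppose that $Z$ has a density $p$ with $\kappa\le10L$. Let $\mu$ be a finitely supported probability on $\mathbb R^d$, and let $r=e^{-k}$ and $B=B(m,r)$ satisfy $\mu(B)\ge1/2>Q_{k+1}(\mu)$. Let $\theta\sim\mu$, $\mathrm X=m+rs\mathbf G$ and $Z$ be independent, and put $Y=Z+\ln\|\mathrm X-\theta\|^2$. Let $\mu'$ be the law of $\theta$ given $(\mathrm X,Y)$, and let $\mathcal I=I(\theta;Y\mid\mathrm X)$. Then*

$$J_d\le C\Big(\mathcal I+\sum_{j=1}^LP\big(Q_{k+j}(\mu')>3/4\big)\Big).$$

*Proof.* Given $\mathrm X$, put $p_\theta(y)=p(y-\ln\|\mathrm X-\theta\|^2)$ and $p_\mu=\sum_\theta\mu(\theta)p_\theta$. For two points, let

$$\Delta_{\theta\theta'}=\ln\|\mathrm X-\theta'\|^2-\ln\|\mathrm X-\theta\|^2 .$$

By Lemma 1, it suffices to bound $\omega$ and $\tau$.

*Bound on $\omega$.* We have $h(\Delta_{\theta\theta'})=H^2(p_\theta,p_{\theta'})$. The triangle inequality through $p_\mu$ and the bound $H^2\le\mathrm{KL}$ give

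$$\bar h:=\sum_{\theta,\theta'}\mu(\theta)\mu(\theta')\,E\,h(\Delta_{\theta\theta'})\le4\mathcal I .$$

The pairs with $\theta\in B$ and $\|\theta'-\theta\|>r/e$ have total weight at least $1/4$. Point 2 of Lemma 4 then gives $\omega\le C\bar h\le C\mathcal I$.

*Spikes are sparse.* For $K\ge1$ let $S_K=\{p>K\tilde p\}$, which is a subset of the two lines. On an interval $I$ of length $s$ we have $\tilde p\ge(2es)^{-1}\int_Ip$. Integrating $p$ over $S_K\cap I$ gives

$$|S_K\cap I|\le6s/K.\tag{9}$$

Fix $j\ge1$, and put $K=e^{5j}$, $S=S_{K^2}$ and $q_j=P(Z\in S)=P(\kappa(Z)>10j)$. Write $\tilde p_a=\tilde p(\cdot-a)$. We claim that, for every $a$,

$$\int_S\tilde p_a\le CK^{-2}\big(q_j+h(a)\big).\tag{10}$$

Partition the lines into intervals $I$ of length $s$. By (4), each of $\tilde p$ and $\tilde p_a$ varies by a factor at most $e$ on $I$. If $\tilde p_a\ge4\tilde p$ throughout $I$, then (9) gives

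$$\int_{S\cap I}\tilde p_a\le6eK^{-2}\int_I\tilde p_a\le24eK^{-2}\int_I\big(\sqrt{\tilde p_a}-\sqrt{\tilde p}\big)^2.$$

These last integrals sum to at most $h(a)$, because smoothing does not increase the Hellinger distance. On every other interval, $\tilde p_a\le4e^2\tilde p$, and this is at most $4e^2K^{-2}p$ on $S$. This proves (10).

*Distant candidates rarely explain a spike.* Let $\theta\in B$ and $\|\theta'-\theta\|>e^{-j}r$, and write $\Delta=\Delta_{\theta\theta'}$. If $z-\Delta\notin S_K$, then $p(z-\Delta)\le K\tilde p(z-\Delta)$. By (9) and point 1 of Lemma 4, $P(z-\Delta\in S_K)\le Ce^{-2j}$ for each $z$. With (10), this yields

$$E\int_S\min\big(p(z),p(z-\Delta)\big)\,dz\le Ce^{-2j}q_j+K\,E\int_S\tilde p_\Delta\le Ce^{-2j}\big(q_j+E\,h(\Delta)\big).\tag{11}$$

*Bound on $\tau$.* Given $(\mathrm X,Y)$, draw $\theta'$ from $\mu'$, independently of $\theta$. Given $\mathrm X$, the triple $(\theta,\theta',Y)$ has density $\mu(\theta)\mu(\theta')\,p_\theta p_{\theta'}/p_\mu$. The variables

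$$\iota=\ln\frac{p_\theta}{p_\mu}(Y),\qquad\iota'=\ln\frac{p_{\theta'}}{p_\mu}(Y)$$

therefore have the same law. Where both are at most $j$, we have $p_\theta p_{\theta'}/p_\mu\le e^j\min(p_\theta,p_{\theta'})$.

Let $\mathcal A=\{\theta\in B,\ Z\in S\}$, so that $P(\mathcal A)\ge q_j/2$. By (11),

$$P\big(\mathcal A,\ \|\theta'-\theta\|>e^{-j}r\big)\le2P(\iota>j)+Ce^{-j}(q_j+\bar h).$$

The event $\mathcal A$ is determined by $(\theta,\mathrm X,Y)$, so

$$P\big(\mathcal A,\ \|\theta'-\theta\|\le e^{-j}r\big)=E\big[1_{\mathcal A}\,\mu'\big(B(\theta,e^{-k-j})\big)\big]\le\tfrac34P(\mathcal A)+P\big(Q_{k+j}(\mu')>\tfrac34\big).$$

By Lemma 1, $q_j\le C\omega\le C\mathcal I$. Adding the two bounds, we get

$$\frac{q_j}8\le P\big(Q_{k+j}(\mu')>\tfrac34\big)+2P(\iota>j)+Ce^{-j}\mathcal I .\tag{12}$$

For $x\ge ey$ we have $D(x,y)\ge e^{-1}x\ln(x/y)$. Hence $\sum_{j\ge1}P(\iota>j)\le E[\iota\,1_{\{\iota>1\}}]\le e\,\mathcal I$. Finally, since $\kappa\le10L$,

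$$\tau\le10\,P(\kappa(Z)>1)+10\sum_{j=1}^Lq_j .$$

The first term is at most $C\omega\le C\mathcal I$. Summing (12) over $j\le L$ completes the proof. □

**Lemma 4 (Gaussian mutations separate candidates).** *Let $\mathrm X=m+rs\mathbf G$, and suppose that $\|\theta-m\|\le r$ and $\|\theta'-\theta\|\ge ur$ with $0<u\le1$. Put $\Delta=\ln\|\mathrm X-\theta'\|^2-\ln\|\mathrm X-\theta\|^2$.*

1. *If a Borel set $T\subset\mathbb R$ satisfies $|T\cap I|\le\eta s$ for every interval $I$ of length $s$, then $P(\Delta\in T)\le C\sqrt{\eta/u}$.*
2. *If $u=1/e$ and $Z$ has a density, then $E\,h(\Delta)\ge c\,\omega$.*

*Proof.* We may take $m=0$ and $r=1$.

1. We first bound the density of $\Delta$. As a function of $x$, it satisfies

$$\frac1{\|\nabla\Delta(x)\|}=\frac{\|x-\theta\|\,\|x-\theta'\|}{2\|\theta-\theta'\|}\le\frac{\|x-\theta\|^2/u+\|x-\theta\|}{2}\le\frac Cu\,e^{\|x\|^2/4}.$$

Also $e^{\|x\|^2/4}g_{1/d}(x)\le\sqrt2\,g_{1/(d-1/2)}(x)$. The level sets of $\Delta$ are spheres or a hyperplane. By Kane's theorem [8], a set defined by one polynomial inequality of degree $q$ has standard Gaussian surface area at most $q/\sqrt{2\pi}$. Taking $q=2$ and rescaling, the integral of $g_{1/(d-1/2)}$ over any level set is at most $\sqrt d$. By the coarea formula, $\Delta$ has a density bounded by $C/(us)$.

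Next we show that $\Delta$ is concentrated. For any point $y$, put $\Sigma=\|\mathrm X-y\|^2/E\|\mathrm X-y\|^2$. A direct computation gives $\operatorname{Var}\Sigma\le4s^2$. The variable $\Sigma$ is a convex combination of variables of the form $(G+b)^2/(1+b^2)$, whose moments of order $-1/4$ are bounded uniformly in $b$. By convexity, $E\,\Sigma^{-1/4}\le C$. Since $|\ln\Sigma|\le16|\Sigma-1|(1+\Sigma^{-1/8})$, the Cauchy–Schwarz inequality gives $E|\ln\Sigma|\le Cs$. Applying this to $y=\theta$ and $y=\theta'$, we find a constant $a_0$ with $E|\Delta-a_0|\le Cs$.

For $K\ge1$, cover $[a_0-Ks,a_0+Ks]$ by at most $3K$ intervals of length $s$. Markov's inequality and the density bound give

$$P(\Delta\in T)\le C/K+CK\eta/u.$$

Take $K=\sqrt{u/\eta}$ if $\eta\le u$. If $\eta>u$, the claim is trivial.

2. Plancherel's formula for $\sqrt p$ on each line gives $h(a)=\int(1-\cos aw)\,\pi(dw)$ for a finite positive measure $\pi$. Hence

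$$\omega\le2\int\min(1,w^2s^2)\,\pi(dw).$$

For $w\ne0$, consider the set

$$T_w=\{a:\operatorname{dist}(aw,2\pi\mathbb Z)\le\eta\min(1,|w|s)\}.$$

It meets every interval of length $s$ in measure at most $5\eta s$. By point 1, $P(\Delta\in T_w)\le1/2$ for a small universal $\eta$. Outside $T_w$ we have $1-\cos aw\ge c\min(1,w^2s^2)$. Thus $E(1-\cos w\Delta)\ge c\min(1,w^2s^2)$, and integrating against $\pi$ proves the claim. □

### Proof of Corollary 1

By Theorem 1, it suffices to estimate $J_d$.

1. Let $Y=Z+s(G_1+\dots+G_d)$ with independent standard Gaussian variables $G_i$. By the chain rule, $J_1=\sum_iI(G_i;Y\mid G_1,\dots,G_{i-1})$. The last term equals $J_d$. By independence, each term is at most $I(G_i;Y\mid(G_j)_{j\ne i})=J_d$. Hence $J_1/d\le J_d\le J_1$.

If $J_1=0$, then $P_a=\bar P$ for almost every $a$. This is impossible, since no nonzero finite measure on a line is invariant under a nonzero translation. The statement on singular parts was noted in Section 2.

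For points 2 and 3, suppose that $\mathcal N$ is centered with variance $v$. Let $Y=e^{sG}W$, and write $\mathsf h$ for differential entropy. We have $J_d=\mathsf h(Y)-\mathsf h(W)$ and $J_d\ge\mathsf h(e^{sG})-\mathsf h(Y-e^{sG})$. The Gaussian law maximizes entropy at a given variance, so

$$\ln\frac s{\sqrt v}-1\le J_d\le s^2+\frac12\ln\big(2\pi e(v+s^2)\big)-\mathsf h(W).\tag{13}$$

2. The upper bound in (13) equals $s^2+\frac12\ln(1+s^2/\sigma_\epsilon^2)$. The Hellinger distance between two Gaussian laws is explicit:

$$h(s)=2-\frac2{\sqrt{\cosh s}}\exp\Big(-\frac{(e^s-1)^2}{4\sigma_\epsilon^2(1+e^{2s})}\Big)\ge c\min\big(1,\,s^2(1+\sigma_\epsilon^{-2})\big).$$

Since $J_d\ge c\,h(s)$, this and the lower bound in (13) give $J_d\asymp\ln(1+s^2(1+\sigma_\epsilon^{-2}))$.

3. Put $t=s(1+1/\gamma)$. The law of $e^sW$ has mass at least $c\min(1,t)$ above $1+\gamma$, so $\omega\ge c\min(1,t)$. If $\gamma<s$, this and (13) give $J_d\asymp1+\ln(s/\gamma)\asymp\ln(1+t)$.

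If $\gamma\ge s$, then $t\le2$. Bounding $h$ by the $L^1$ distance gives $\omega\le Ct$. On each line where it is not zero, $p$ is proportional to $e^z$ on an interval of length at least $s$ and vanishes elsewhere. Hence $\kappa\le C$, and Lemma 1 gives $\tau\le C\omega$ and $J_d\asymp t$.

4. Here constants may depend on $\alpha$, and $p(z)\propto z^{\alpha-1}e^{-z}$ for $z>0$. For $0<a\le1$ we have $h(a)\ge P(Z<a)\ge ca^\alpha$. Splitting the integral at $2a$ and bounding the derivative of $\sqrt p$ gives

$$h(a)\le Ca^\alpha+Ca^2\int_{2a}^\infty(z^{\alpha-3}+z^{\alpha-1})e^{-z}\,dz\le Ca^\alpha .$$

Moreover $\tilde p(z)\ge(2es)^{-1}\int_z^{z+s}p\ge c\,p(z)\min(1,z/s)$. Therefore $\tau\le C\omega+E\ln_+(s/Z)\le Cs^\alpha$, and Lemma 1 gives $J_d\asymp s^\alpha=d^{-\alpha/2}$. □
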